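\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}
\title{Mutual Dimension and Coupled Randomness:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a pair $(R_1,R_2)$ of sequences over a finite alphabet $\Sigma$ is algorithmically random for the product of a computable, convergent sequence of probability measures on $\Sigma\times\Sigma$. Case and Lutz proved that the \emph{mutual dimensions} $mdim(R_1:R_2)$ and $Mdim(R_1:R_2)$ are then both equal to the Shannon mutual information of the limiting measure, divided by $\log|\Sigma|$. We give a short proof of this theorem from one counting argument, one martingale, and the inequalities of Kraft and Gibbs. The proof does not invoke symmetry of information, the randomness of $R_1$ and $R_2$ separately, a law of large numbers, or any earlier theorem about dimension. It allows zero probabilities and a noncomputable limit without treating them as special cases.
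\end{abstract}

\section{Introduction}

Shannon's theory measures the information shared by two random variables, while algorithmic information theory measures the information shared by two individual strings \cite{CT,LV}. One expects the two measurements to agree, per symbol, on typical outputs of a source. Martin-L\"of randomness \cite{ML} gives a precise meaning to the word ``typical.''

Case and Lutz \cite{CL} confirmed this expectation for sources that emit pairs of symbols independently, according to a computable sequence of probability measures converging to a measure $\alpha$ on $\Sigma\times\Sigma$. Their main theorem (Theorem 3.8 of \cite{CL}) says that every pair $(R_1,R_2)$ that is random for such a source has lower and upper \emph{mutual dimensions} equal to $I(\alpha_1:\alpha_2)/\log|\Sigma|$.

Their proof, the only published one that we know, rests on three earlier results. Symmetry of information expresses the mutual information of prefixes $u$ and $w$ as $K(u)+K(w)-K(u,w)$, up to a small error. Conservation of randomness shows that $R_1$ and $R_2$ are random for the marginal measures. Lutz's theorem on the dimensions of random sequences \cite{Lutz03} is then applied to each of the three terms. (That theorem concerns a lower limit, so its counterpart for upper limits is also needed; compare \cite{AHLM}.) One can replace the last step by coding bounds, the Levin--Schnorr theorem, and an effective law of large numbers for nonidentical distributions, but this leaves the first two steps in place.

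Our objective is to prove the full theorem without these three results. The idea is to estimate the single quantity $K(u)+K(w\,|\,u)$ from both sides. If $\tau$ records the frequencies of the symbol pairs in $(u,w)$, then counting shows that this quantity is asymptotically at most the entropy $\HH(\tau)$ per symbol. Randomness shows that it is asymptotically at least $\HH(\tau)+\DD(\tau\|\alpha)$ per symbol, where $\DD$ is the Kullback--Leibler divergence. These estimates are compatible only if $\tau=\alpha$ in the limit and the counting bounds for \emph{both} summands are attained. One comparison thus yields the law of large numbers, the marginal complexity, and the conditional complexity together.

The tools are classical. The bound on complexity by empirical entropy goes back to Kolmogorov (see \cite{ZL}), and its conditional form comes from the method of types \cite{CK}. Our lower bound is a variant of the easy direction of the Levin--Schnorr theorem, proved by the usual conversion of a Solovay test into a martingale (see \cite{DH}). The closest earlier argument that we know is the derivation of the law of large numbers for a fair coin from incompressibility, presented by Shen in \cite[section 39]{Shen}. The principle that the parts of an optimal description must themselves be optimal is also familiar, for example from work on information inequalities \cite{HRSV,RSV}, and the expression $\HH+\DD$ is central to Lutz's divergence formula \cite{Lutz11}. Our contribution is to combine these ideas so that one comparison proves the whole theorem.

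In section 2 we define mutual dimension and prove the counting bound. In section 3 we prove the lower bound and deduce the theorem of Case and Lutz, which is Theorem \ref{main} below.

\section{Mutual Dimension and Empirical Entropy}

In this section we fix our notation and bound the complexities of strings in terms of their symbol frequencies.

Let $\Sigma=\{0,\ldots,k-1\}$, where $k\ge 2$, and let $\Gamma=\Sigma\times\Sigma$. We identify a string $z\in\Gamma^n$ with a pair $(u,w)$ of strings in $\Sigma^n$, and we treat infinite sequences likewise. The symbols of $z$ are $z[0],\ldots,z[n-1]$, the empty string is $\lambda$, and $x\sqsubseteq z$ means that $x$ is a prefix of $z$. The prefix of length $n$ of a sequence $S$ is $S\upharpoonright n$. Logarithms are base 2.

Fix an optimal self-delimiting Turing machine $U$ \cite{LV}. The \emph{Kolmogorov complexity} $K(w\,|\,u)$ is the least length of a binary program $\pi$ with $U(\pi,u)=w$, and $K(w)=K(w\,|\,\lambda)$. Optimality means that any other self-delimiting machine improves on these lengths by at most an additive constant. For each $u$ the halting programs form a prefix-free set, so \emph{Kraft's inequality} gives
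\begin{equation}\label{kraft}
\sum_{w\in\Sigma^*}2^{-K(w\,|\,u)}\le 1.
\end{equation}

\begin{definition}[Case and Lutz \cite{CL}]
Write $I(u:w)=K(w)-K(w\,|\,u)$. For $S,T\in\Sigma^\infty$, the \emph{mutual dimensions} $mdim(S:T)$ and $Mdim(S:T)$ are, respectively, the lower and upper limits of
\[
\frac{I(S\upharpoonright n:T\upharpoonright n)}{n\log|\Sigma|}
\]
as $n\to\infty$.
\end{definition}

\begin{definition}
For probability measures $\tau$ and $\alpha$ on a finite set, the \emph{entropy} and the \emph{divergence} are
\[
\HH(\tau)=\sum_c\tau(c)\log\frac1{\tau(c)},\qquad
\DD(\tau\|\alpha)=\sum_c\tau(c)\log\frac{\tau(c)}{\alpha(c)}.
\]
Terms with $\tau(c)=0$ are $0$, and a term with $\tau(c)>0=\alpha(c)$ is $+\infty$.
\end{definition}

Entropy is continuous. \emph{Gibbs' inequality}, which follows from the strict concavity of the logarithm, says that $\DD(\tau\|\alpha)\ge0$, with equality only if $\tau=\alpha$ \cite{CT}.

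A probability measure $\alpha$ on $\Gamma$ has \emph{marginals} $\alpha_1(a)=\sum_b\alpha(a,b)$ and $\alpha_2(b)=\sum_a\alpha(a,b)$, and its \emph{Shannon mutual information} is
\[
I(\alpha_1:\alpha_2)=\sum_{a,b}\alpha(a,b)\log\frac{\alpha(a,b)}{\alpha_1(a)\alpha_2(b)}
=\HH(\alpha_1)+\HH(\alpha_2)-\HH(\alpha).
\]

\begin{definition}
The \emph{type} of a nonempty string $z\in\Gamma^n$ is the probability measure $\tau$ on $\Gamma$ such that each $c\in\Gamma$ occurs exactly $n\tau(c)$ times in $z$.
\end{definition}

The following standard estimate holds for all strings, random or not.

\begin{lemma}\label{upper}
If $n\ge2$ and $(u,w)\in\Gamma^n$ has type $\tau$, then
\begin{align*}
K(u)&\le n\HH(\tau_1)+O(\log n),\\
K(w\,|\,u)&\le n\big(\HH(\tau)-\HH(\tau_1)\big)+O(\log n),
\end{align*}
where the implied constants depend only on $\Sigma$ and $U$.
\end{lemma}

\begin{proof}
Let $A$ be the set of $v\in\Sigma^n$ for which $(u,v)$ has type $\tau$. Draw $n$ symbols independently, choosing $b$ in position $i$ with probability $\tau(u[i],b)/\tau_1(u[i])$. Each $v\in A$ is drawn with the same probability,
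\[
\prod_{\tau(a,b)>0}\left(\frac{\tau(a,b)}{\tau_1(a)}\right)^{n\tau(a,b)}
=2^{-n(\HH(\tau)-\HH(\tau_1))},
\]
so $\log|A|\le n(\HH(\tau)-\HH(\tau_1))$. Given $u$, a machine can read the $k^2$ counts $n\tau(a,b)$ from $O(\log n)$ self-delimiting bits, list $A$, and read the position of $w$ in this list from $\lceil\log|A|\rceil$ further bits. This proves the second inequality. For the first, use the same description for the pair $(0^n,u)$. The condition $0^n$ need not be supplied, because $n$ is the sum of the counts.
\end{proof}

\section{Mutual Dimension of Coupled Random Sequences}

In this section we show that the bounds of Lemma \ref{upper} are asymptotically attained by the prefixes of a random pair. We use the same definition of randomness as \cite{CL}, namely, Schnorr's martingale formulation \cite{Schnorr}.

Let $\vec\alpha=(\alpha^{(0)},\alpha^{(1)},\ldots)$ be a sequence of probability measures on $\Gamma$. It is \emph{computable} if the real numbers $\alpha^{(i)}(c)$ are computable uniformly in $i$ and $c$. Its \emph{product} is given by $\nu(x)=\prod_{i<|x|}\alpha^{(i)}(x[i])$ for $x\in\Gamma^*$.

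\begin{definition}
A \emph{martingale} for $\vec\alpha$ is a function $d:\Gamma^*\to[0,\infty)$ such that
\[
d(x)\nu(x)=\sum_{c\in\Gamma}d(xc)\nu(xc)
\]
for all $x$. It is \emph{lower semicomputable} if $d(x)$ is the limit of a nondecreasing sequence of nonnegative rationals computable uniformly in $x$. A pair $(R_1,R_2)\in\Gamma^\infty$ is \emph{random} for $\vec\alpha$ if every lower semicomputable martingale for $\vec\alpha$ is bounded on its prefixes.
\end{definition}

In the next two lemmas we assume that $\vec\alpha$ is computable and converges to $\alpha$, and that $(R_1,R_2)$ is random for $\vec\alpha$. We write $u_n=R_1\upharpoonright n$ and $w_n=R_2\upharpoonright n$, and we let $\tau^{(n)}$ be the type of $(u_n,w_n)$.

The limit $\alpha$ may be noncomputable, and any of the measures may have zeros. We deal with both possibilities by working with rational weights slightly larger than $\alpha$. These weights are not required to sum to 1.

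\begin{lemma}\label{lower}
If $\beta:\Gamma\to\mathbb{Q}$ satisfies $\beta(c)>\alpha(c)$ for all $c$, then, for all sufficiently large $n$,
\[
K(u_n)+K(w_n\,|\,u_n)>n\sum_{c\in\Gamma}\tau^{(n)}(c)\log\frac1{\beta(c)}.
\]
\end{lemma}

\begin{proof}
Write $\beta(z)=\prod_{i<|z|}\beta(z[i])$. The inequality fails exactly when $(u_n,w_n)$ belongs to
\[
B=\big\{z=(u,w)\in\Gamma^*\;\big|\;\beta(z)\le2^{-K(u)-K(w\,|\,u)}\big\}.
\]
We can enumerate $B$ by running all programs, and two applications of (\ref{kraft}) give $\sum_{z\in B}\beta(z)\le1$.

For $x,z\in\Gamma^*$, let
\[
d_z(x)=\begin{cases}
\prod_{|x|\le i<|z|}\alpha^{(i)}(z[i])&\text{if }x\sqsubseteq z\text{ or }z\sqsubseteq x,\\
0&\text{otherwise,}
\end{cases}
\]
where an empty product is 1. Then $d_z(x)=\sum_c\alpha^{(|x|)}(c)\,d_z(xc)$. Indeed, if $x$ is a proper prefix of $z$, only $c=z[|x|]$ contributes, and otherwise $d_z(xc)=d_z(x)$ for all $c$. Multiplying by $\nu(x)$ shows that $d_z$ is a martingale.

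Let $d=\sum_{z\in B}d_z$. To see that $d(x)$ is finite, choose $m\ge|x|$ such that $\alpha^{(i)}(c)\le\beta(c)$ for all $i\ge m$ and $c\in\Gamma$, and choose $\delta\in(0,1]$ with $\delta\le\min_c\beta(c)$. For every $z$,
\[
d_z(x)\le\prod_{m\le i<|z|}\beta(z[i])\le\delta^{-m}\beta(z),
\]
so $d(x)\le\delta^{-m}$. Thus $d$ is a martingale. It is lower semicomputable because $B$ is computably enumerable and the $d_z$ are nonnegative and uniformly computable. Hence $d$ is bounded on the prefixes of $(R_1,R_2)$. Since $d(x)$ is at least the number of prefixes of $x$ that lie in $B$, only finitely many prefixes of $(R_1,R_2)$ lie in $B$.
\end{proof}

We now compare the two bounds.

\begin{lemma}\label{limits}
As $n\to\infty$,
\[
\left(\tau^{(n)},\ \frac{K(u_n)}n,\ \frac{K(w_n\,|\,u_n)}n\right)
\longrightarrow\big(\alpha,\ \HH(\alpha_1),\ \HH(\alpha)-\HH(\alpha_1)\big).
\]
\end{lemma}

\begin{proof}
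By Lemma \ref{upper} these triples form a bounded sequence in $\mathbb{R}^{k^2+2}$, so it suffices to identify the limit $(\tau,s,t)$ of an arbitrary convergent subsequence. Lemma \ref{upper} and the continuity of entropy give
\begin{equation}\label{parts}
s\le\HH(\tau_1)\qquad\text{and}\qquad t\le\HH(\tau)-\HH(\tau_1).
\end{equation}
Lemma \ref{lower} gives $s+t\ge\sum_c\tau(c)\log(1/\beta(c))$ for every rational $\beta>\alpha$. As $\beta$ decreases to $\alpha$, this sum tends to $\HH(\tau)+\DD(\tau\|\alpha)$, whether or not the divergence is finite. Therefore
\[
\HH(\tau)+\DD(\tau\|\alpha)\ \le\ s+t\ \le\ \HH(\tau).
\]
By Gibbs' inequality, $\tau=\alpha$ and $s+t=\HH(\tau)$. Both inequalities in (\ref{parts}) must then be equalities.
\end{proof}

The main theorem follows by using Lemma \ref{limits} once for each order of the two sequences.

\begin{theorem}[Case and Lutz \cite{CL}]\label{main}
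Let $\vec\alpha$ be a computable sequence of probability measures on $\Sigma\times\Sigma$ with limit $\alpha$, and let $(R_1,R_2)$ be random for $\vec\alpha$. Then
\[
mdim(R_1:R_2)=Mdim(R_1:R_2)=\frac{I(\alpha_1:\alpha_2)}{\log|\Sigma|}.
\]
\end{theorem}

\begin{proof}
The map $(a,b)\mapsto(b,a)$ merely renames the letters of $\Gamma$, so $(R_2,R_1)$ is random for the correspondingly renamed measures. Lemma \ref{limits} for that pair gives $K(w_n)/n\to\HH(\alpha_2)$. Combining this with Lemma \ref{limits} for $(R_1,R_2)$, we obtain
\[
\frac{I(u_n:w_n)}n=\frac{K(w_n)}n-\frac{K(w_n\,|\,u_n)}n
\longrightarrow\HH(\alpha_2)-\HH(\alpha)+\HH(\alpha_1)=I(\alpha_1:\alpha_2).
\]
Dividing by $\log|\Sigma|$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHLM} K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz, and E.~Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM Journal on Computing}, 37:671--705, 2007.

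\bibitem{CL} A.~Case and J.~H. Lutz. Mutual dimension and random sequences. \emph{Theoretical Computer Science}, 731:68--87, 2018. Numbering refers to arXiv:1603.09390.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge University Press, second edition, 2011.

\bibitem{DH} R.~G. Downey and D.~R. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{HRSV} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. \emph{Journal of Computer and System Sciences}, 60:442--464, 2000.

\bibitem{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.

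\bibitem{Lutz03} J.~H. Lutz. The dimensions of individual strings and sequences. \emph{Information and Computation}, 187:49--79, 2003.

\bibitem{Lutz11} J.~H. Lutz. A divergence formula for randomness and dimension. \emph{Theoretical Computer Science}, 412:166--177, 2011.

\bibitem{ML} P.~Martin-L\"of. The definition of random sequences. \emph{Information and Control}, 9:602--619, 1966.

\bibitem{RSV} A.~Romashchenko, A.~Shen, and N.~Vereshchagin. Combinatorial interpretation of Kolmogorov complexity. \emph{Theoretical Computer Science}, 271:111--123, 2002.

\bibitem{Schnorr} C.~P. Schnorr. A unified approach to the definition of random sequences. \emph{Mathematical Systems Theory}, 5:246--258, 1971.

\bibitem{Shen} A.~Shen. Around Kolmogorov complexity: basic notions and results. arXiv:1504.04955, 2015.

\bibitem{ZL} A.~K. Zvonkin and L.~A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. \emph{Russian Mathematical Surveys}, 25(6):83--124, 1970.

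\end{thebibliography}
\end{document}
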